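# The worst-case singularity degree of moment matrix problems and of real radical computation by facial reduction

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Moment matrices and facial reduction · 3 Singularity degree at a given order · 4 The upper bound · 5 A real radical problem with many facial reductions · 6 The error bound · 7 Examples · 8 Conclusion · Bibliography · Appendix

**Abstract.** Wang, Reid and Wolkowicz compute truncated real radicals by applying facial reduction to moment matrices. Their examples have singularity degree 1 or 2. We ask how large it can be.

For a fixed number $n$ of variables and moment matrices of order $d$, the answer is $\Theta(d^{n-1}\log d)$, although the matrices have size $\Theta(d^n)$. The upper bound holds under arbitrary linear constraints on the moments. The lower bound is attained by real radical problems for square systems with only real zeros. For $n\ge2$ these systems attain the exponent in Sturm's error bound exactly, and one more prolongation makes their singularity degree logarithmic.

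## 1 Introduction

Lasserre, Laurent and Rostalski [10] showed that the real radical of a system with finitely many real zeros can be read from the kernel of a maximum rank moment matrix of large enough order. That matrix solves a semidefinite program (SDP)
$$\mathcal A(X)=b,\qquad X\succeq0, \tag{1.1}$$
which has no positive definite solution. Wang, Reid and Wolkowicz [14] therefore use the facial reduction of Borwein and Wolkowicz [2]. Each reduction costs an auxiliary SDP, and the least possible number of reductions is the *singularity degree*. One example in [14], a plane cubic, has singularity degree 2.

Sturm [13] showed that singularity degree $s$ gives an error bound with Hölder exponent $2^{-s}$, and that $s$ can equal the matrix size minus one; see also [12]. Better bounds hold for some structured problems, such as chordal matrix completion [4] and partially polyhedral cones [11]. Recently Hu [8, 9] determined the worst case for several first-level relaxations of binary programs. For Shor relaxations with quadratic constraints it is again the matrix size minus one. For moment matrices of growing order we know of no earlier upper bound below a constant multiple of the matrix size.

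In this paper we determine the order of growth for every fixed number of variables. The upper bound shows by Hilbert functions that most short stretches of a facial reduction sequence take place inside a small commutative algebra, where the process must stop. The lower bound places multiple roots along a chain of lines, so that reduction cannot begin at one root until it has ended at the previous one.

Some of the techniques are borrowed. The commuting operators in Section 4 are modelled on the flat extension theorem [3]. Blekherman [1] used Cayley–Bacharach relations to construct semidefinite moment matrices. The line-by-line interpolation in Section 5 is in the spirit of the Horace method [7].

## 2 Moment matrices and facial reduction

### 2.1 Moment matrix

Let $S=\mathbb R[x_0,\dots,x_n]$ with $n\ge1$. Setting $x_0=1$ identifies the forms $S_d$ with the polynomials of degree at most $d$. The product of two subspaces is the span of their products. The *moment matrix* of $\lambda\in S_{2d}^*$ is the bilinear form $M(\lambda)(p,q)=\lambda(pq)$ on $S_d$.

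**Definition 2.1 (Moment SDP).** Let $d\ge1$ and $0\le d_1,\dots,d_\nu\le d$. Put $E=\bigoplus_iS_{d_i}$ and $E^2=\bigoplus_iS_{2d_i}$, with componentwise multiplication. A *moment SDP of order $d$ with $\nu$ blocks* is a feasible system
$$\lambda=(\lambda_1,\dots,\lambda_\nu)\in\mathcal L,\qquad M(\lambda_i)\succeq0\quad(1\le i\le\nu),$$
where $\mathcal L$ is any affine subspace of $(E^2)^*$. We view it as a system (1.1) in the matrices $M(\lambda_i)$. We write $L\subseteq E^2$ for the common kernel of all $\lambda\in\mathcal L$.

A localizing matrix is the moment matrix of a functional $f\mapsto\lambda(gf)$. So the definition covers the feasible and optimal sets of Lasserre's moment relaxations, when they are nonempty.

**Definition 2.2 (Real radical problem [14]).** Let $F$ be a finite set of polynomials of degree at most $d$. Let the columns of $B$ be the coefficient vectors of the prolongations $x^\alpha f$, $f\in F$, of degree at most $d$. Then $\mathrm{RR}(F,d)$ is the system
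$$\lambda\in S_{2d}^*,\qquad\lambda(1)=1,\qquad B^TM(\lambda)=0,\qquad M(\lambda)\succeq0 .$$
If feasible, it is a moment SDP with $\nu=1$ and $L=\sum_{f\in F}fS_{2d-\deg f}$.

### 2.2 Facial reduction and singularity degree

For a subspace $K\subseteq E$ that is the sum of its blocks, put
$$\Phi(K)=\{q\in E:\ q^2+\sigma\in L+KE\ \text{ for some sum }\sigma\text{ of squares of elements of }E\}.$$
The following translation of facial reduction is proved in the Appendix.

**Lemma 2.1.** *Let $K_0=0$ and $K_{s+1}=\Phi(K_s)$. These are increasing subspaces, each the sum of its blocks and each in the kernel of every feasible matrix. The singularity degree $\mathrm{sd}$ is the least $s$ with $K_s=K_{s+1}$.*

The *forward error* of a matrix $X$ is its distance to the solution set of (1.1). Its *backward error* is the sum of its distances to the affine space and to the cone.

**Theorem 2.1 (Sturm [13, Theorem 3.3]).** *For a feasible system (1.1) and $X$ in a bounded set, backward error $\epsilon$ implies forward error $O(\epsilon^{2^{-\mathrm{sd}}})$.*

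## 3 Singularity degree at a given order

**Problem 3.1.** For fixed $n$, how large can the singularity degree of $\mathrm{RR}(F,d)$ be? How large can it be for an arbitrary moment SDP?

The next two theorems answer both questions.

**Theorem 3.1.** *Every moment SDP of order $d$ with $\nu$ blocks satisfies*
$$\mathrm{sd}\le\big(1+\nu\beta(n,d)\big)\big(\lceil\log_2(d+1)\rceil+2\big),\qquad\beta(n,d)=\frac{3n+1}{d+1}\binom{2d+n}{n}.$$

**Theorem 3.2.** *Let $n\ge2$, $m=2^r\ge2$ and $d\ge144n^4m$. There is a system $F=\{f_1,\dots,f_n\}$ of degree less than $d$, with finitely many complex zeros, all real, that has the following properties.*

1. *$\mathrm{RR}(F,d)$ has singularity degree exactly $1+m^{n-1}\log_2m$.*
2. *$\mathrm{RR}(F,d')$ has singularity degree $1+\log_2m$ for every $d'>d$, and $1$ for $\deg F\le d'<d$.*
3. *For $\mathrm{RR}(F,d)$, the exponent $2^{-\mathrm{sd}}$ in Theorem 2.1 cannot be increased.*

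**Corollary 3.1.** *Fix $n\ge1$. The largest singularity degree of a feasible real radical problem of order $d$ is $\Theta(d^{n-1}\log d)$. The best Hölder exponent valid for all these problems is $d^{-\Theta(d^{n-1})}$. Both statements also hold for moment SDPs with a bounded number of blocks.*

*Proof.* One direction follows from Theorems 3.1 and 2.1. For the other, take the largest admissible $m$ in Theorem 3.2 if $n\ge2$, and use Example 7.1 if $n=1$. ∎

## 4 The upper bound

### 4.1 Hilbert functions

We need weak forms of the theorems of Macaulay and Green for modules [6]. Short proofs are given in the Appendix.

**Lemma 4.1.** *Let $H$ be a graded $S$-module, finitely generated in degree $0$.*

*(a) $\dim H_{k+1}\le\frac{k+n+1}{k+1}\dim H_k$ for $k\ge0$.*

*(b) If $\dim H_k\le k$, then some $w\in S_1$ satisfies $wH_{k-1}=H_k$, and hence $wH_k=H_{k+1}$.*

We first work with one block. For $K\subseteq S_d$ define a homogeneous ideal $J(K)$ by
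$$J(K)_i=\{q\in S_i:\ qS_{2d-i}\subseteq KS_d\}\quad(i\le2d),\qquad J(K)_i=KS_{i-d}\quad(i\ge2d).$$
For $K\subseteq K'$ put $Q=J(K')/J(K)$ and $h(i)=\dim Q_i$. We use two facts.

* In degrees at least $2d$, the module $Q$ agrees with $K'S/KS$, which is generated in degree $d$.
* No nonzero element of $Q$ of degree less than $2d$ is killed by $S_1$. So the module $Q^\vee=\bigoplus_{i\ge0}(Q_{2d-i})^*$ is generated in degree $0$. The same holds with $S/J(K)$ in place of $Q$.

**Definition 4.1.** The pair $K\subseteq K'$ is *regular* if
$$h(d)\le d,\qquad h(d-1)\ge h(d),\qquad h(2d+1)\ge h(2d).$$

**Lemma 4.2.** *In an increasing chain of subspaces of $S_d$, at most $\beta(n,d)$ consecutive pairs are not regular.*

*Proof.* We may assume that the chain is finite and starts at $0$. Let $J$ be the ideal of its last member. Put $D_i=\dim S_i$ and $\rho=1+n/(d+1)$. All sums below run over consecutive pairs.

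Since $\sum h(d)\le D_d$, the first condition fails at most $D_d/(d+1)$ times.

By Lemma 4.1(a) for $Q^\vee$, the number $\rho h(d)-h(d-1)$ is nonnegative. It is at least $1$ when the second condition fails. The corresponding number for $S/J$ is also nonnegative, so
$$\sum\big(\rho h(d)-h(d-1)\big)\le\rho D_d-D_{d-1}\le\frac{2n}{d+1}D_d .$$

By Lemma 4.1(a) for $K'S/KS$, the number $\rho h(2d)-h(2d+1)$ is nonnegative. It is at least $1$ when the third condition fails, and
$$\sum\big(\rho h(2d)-h(2d+1)\big)=\rho\dim J_{2d}-\dim J_{2d+1}\le\frac n{d+1}D_{2d}.$$
The three bounds add up to at most $\beta(n,d)$. ∎

### 4.2 The algebra of a regular pair

In this section, algebras are real, commutative and associative, but need not have a unit.

**Lemma 4.3.** *Let $K\subseteq K'$ be regular and put $A=K'S_d/KS_d$. Then $\dim A\le d$. There are an algebra structure on $A$ and a linear surjection $\pi:J(K')_d\to A$ such that:*

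*(a) $\pi(q)\pi(q')$ is the class of $qq'$.*

*(b) For $K\subseteq U\subseteq K'$, the space $A_U=US_d/KS_d$ is an ideal containing $\pi(U)$. An algebra homomorphism $A\to\mathbb R$ that vanishes on $\pi(U)$ vanishes on $A_U$.*

*Proof.* Note that $A=Q_{2d}$. If $d=0$ then $A=0$, so let $d\ge1$. Lemma 4.1(b) for $Q^\vee$ gives $w\in S_1$ that is injective on $Q_{d-1}$ and on $Q_d$. By regularity, $w:Q_{d-1}\to Q_d$ is bijective.

Define $T_i=x_iw^{-1}$ on $Q_d$ for $0\le i\le n$. Then $wT_iv=x_iv$ and $wT_iT_lv=x_ix_lw^{-1}v$. Since $w$ is injective on $Q_d$, the $T_i$ commute. It follows that
$$gv=w^e\,g(T)v\quad(g\in S_e,\ v\in Q_d),\qquad w(T)=\mathrm{id}. \tag{4.1}$$
Hence $Q_{2d}=S_dQ_d=w^dQ_d$, and likewise $Q_{2d+1}=wQ_{2d}$. By the third regularity condition, $w$ is injective on $Q_{2d}$.

Suppose $v\in Q_d$ and $w^dv=0$. Then $w\cdot w^dT_iv=x_iw^dv=0$, so $w^dT_iv=0$. Thus the kernel of $w^d$ is stable under the $T_i$. Now (4.1) gives $S_dv=0$, and so $v=0$. Therefore $w^d:Q_d\to A$ is bijective, and $\dim A\le d$.

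Let $\pi(q)$ be the class $[w^dq]$. Transport the $T_i$ to $A$, and let $\mathcal T$ be the commutative ring of operators that they generate. By (4.1), $[gq]=g(T)\pi(q)$ for $g\in S_d$. In particular
$$[qq']=q(T)\pi(q')=q'(T)\pi(q).$$
So (a) defines a commutative product on $A$ whose multiplication operators lie in $\mathcal T$. These operators commute, so the product is associative. It is also $\mathcal T$-bilinear, and every $\mathcal T$-submodule is an ideal.

The spaces $S_e(T)\pi(U)$ increase with $e$, because $w(T)=\mathrm{id}$. They are constant once two consecutive ones agree. Since $\dim A\le d$,
$$A_U=S_d(T)\pi(U)=\mathcal T\pi(U).$$
Finally, let $\chi:A\to\mathbb R$ be a homomorphism with $\chi(a)=0$. For $\theta\in\mathcal T$ we have $\chi(\theta a)^2=\chi(a\cdot\theta^2a)=0$. This proves (b). ∎

### 4.3 Proof of Theorem 3.1

Put $r=\lceil\log_2(d+1)\rceil$ and consider the pairs $K_j\subseteq K_{j+r+2}$ with $j$ a multiple of $r+2$. The function $\beta(n,d)$ increases with $d$. So by Lemma 4.2, one of the first $1+\lfloor\nu\beta(n,d)\rfloor$ pairs is regular in every block. Fix this $j$. It suffices to prove $\mathrm{sd}\le j+r+2$.

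Apply Lemma 4.3 in each block and take the product. We obtain an algebra $A=K_{j+r+2}E/K_jE$ and ideals $A_t=K_tE/K_jE$. Let $L'$ be the image of $L\cap K_{j+r+2}E$ in $A$. For $j\le t<j+r+2$,
$$\sum_ia_i^2\in L'+A_t\quad\Longrightarrow\quad a_i\in A_{t+1}\ \text{ for all }i. \tag{4.2}$$
Indeed, if $a_i=\pi(q_i)$ then $\sum q_i^2\in L+K_tE$, so $q_i\in K_{t+1}$.

The algebra $A$ is the product of a nilpotent algebra and of unital local algebras with residue field $\mathbb R$ or $\mathbb C$. A local factor with unit $e$ and residue field $\mathbb C$ contains an element $\iota$ with $e^2+\iota^2=0$, by Hensel's lemma. By (4.2) this factor lies in $A_{j+1}$.

Each block of $A$ has dimension at most $d$, so every nilpotent $a$ satisfies $a^{2^r}=0$. Using (4.2) $r$ times gives $a\in A_{j+r}$. Thus, with $s=j+r$, we have $A/A_s\cong\mathbb R^c$ for some $c\ge0$.

What remains is polyhedral and, as in [11], takes one step. For $t=s,s+1$, choose an element of $L$ that is congruent modulo $K_tE$ to a sum of squares of elements spanning $K_{t+1}$. Let $a_t\in L'$ be its class. For each coordinate $\chi$ of $A/A_s$ we have $\chi(a_s)\ge0$, and Lemma 4.3(b) gives:

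* if $\chi(A_{s+1})\ne0$, then $\chi(a_s)>0$;
* if $\chi(A_{s+1})=0$, then $\chi(a_{s+1})>0$, because $A_{s+2}=A$.

So for large $C$ all coordinates of $Ca_s+a_{s+1}$ are positive, and this element is the square of a unit of $A/A_s$. By (4.2), $A_{s+1}=A$. Hence $K_{s+1}E=K_{s+2}E$, and so $K_{s+2}=K_{s+3}$. ∎

## 5 A real radical problem with many facial reductions

From now on $n\ge2$. We write the affine coordinates as $(x,y)$, with $y=(y_1,\dots,y_{n-1})$.

### 5.1 Complete intersections

The following is the classical Cayley–Bacharach duality; see [5]. It holds because the associated graded ring of $A$ is the Gorenstein algebra defined by the leading forms.

**Lemma 5.1.** *Suppose the leading forms of $f_1,\dots,f_n$ have no common zero in $\mathbb C^n\setminus\{0\}$. Let $I=\langle f_1,\dots,f_n\rangle$ and $A=\mathbb R[x,y]/I$. Then $I_{\le e}=\sum f_iS_{e-\deg f_i}$ for all $e$. Moreover, there is $\tau\in A^*$ such that the pairing $\tau(ab)$ is nondegenerate, and the images of $S_d$ and $S_k$ are orthogonal complements whenever $d+k+1=\sum(\deg f_i-1)$.*

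The next lemma lets us prescribe the multiple zeros while keeping all other zeros real. Its proof is in the Appendix.

**Lemma 5.2.** *Let $\Gamma\subseteq\{-R,\dots,R\}^n$ be nonempty. For each $p\in\Gamma$ let an integer $c_p\ge2$ be given, and a real polynomial arc $\gamma_p(z)$ with $\gamma_p(0)=p$ and $x$-coordinate $x(p)+z$. Assume*
$$\sum_{a\in x(\Gamma)}\ \max_{x(p)=a}c_p\le R,\qquad0\le k\le R,\qquad d\ge8n^2R .$$
*Then there are $f_1,\dots,f_n$ as in Lemma 5.1, of degree less than $d$ and with $\sum(\deg f_i-1)=d+k+1$, such that:*

*(a) all their common zeros are real, and those outside $\Gamma$ are simple;*

*(b) for $p\in\Gamma$, the map $g\mapsto g(\gamma_p(z))$ identifies the local algebra $A_p$ with $\mathbb R[z]/(z^{c_p})$;*

*(c) $S_d$ maps onto $\prod_{p\in\Gamma}A_p$.*

### 5.2 A chain of lines

Put $N=m^{n-1}$ and $k=3n^2m$. Choose distinct points $b_0,\dots,b_N$ of $\{0,\dots,m\}^{n-1}$, consecutive ones at distance $1$. Let
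$$p_j=(j\bmod2,\ b_j).$$
For $1\le j\le N$ let $\ell_j$ be the line through $p_{j-1}$ and $p_j$. Its direction is $\xi_j=(1,v_j)$, where $v_j$ is a signed standard unit vector. It meets the hyperplanes $x=0$ and $x=1$ only in $p_{j-1}$ and $p_j$, so it contains no other $p_l$.

Consider the affine functions $y_i-v^{(i)}x-a$, where $v=(v^{(1)},\dots,v^{(n-1)})$ is a signed standard unit vector and $a\in\{0,\dots,m\}$. Each line $\ell_l$ is cut out by some of them. Let $\Lambda_j$ be the product of those that do not vanish at $p_j$. Then $\Lambda_j(p_j)\ne0$, and $\Lambda_j$ vanishes on $\ell_l$ for $l\ne j,j+1$. Also
$$\deg\Lambda_j\le2(n-1)^2(m+1)\le k-m-1 .$$

Put $\xi_{N+1}=\xi_N$ and define the arcs
$$\gamma_j(z)=p_j+z\xi_j+z^{2m-2}(\xi_{j+1}-\xi_j),\qquad1\le j\le N .$$
Let $\delta_{j,i}(g)$ be the coefficient of $z^i$ in $g(\gamma_j(z))$, and let $\delta_p$ be evaluation at $p$. For $i\le2m-3$ the functional $\delta_{j,i}$ depends only on $g|_{\ell_j}$. The next coefficient also involves the following line:
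$$\delta_{j,2m-2}(g)=[z^{2m-2}]\,g(p_j+z\xi_j)+(\partial_{\xi_{j+1}}-\partial_{\xi_j})g(p_j). \tag{5.1}$$

Let $G_j\subseteq S_k$ consist of the polynomials vanishing on $\ell_1\cup\dots\cup\ell_j$, with $G_0=S_k$. Put $\phi_1=\delta_{p_0}$, and $\phi_j=\delta_{j-1,2m-2}$ for $2\le j\le N$. Then $\phi_j$ lies in the annihilator $G_j^\perp\subseteq S_k^*$.

**Lemma 5.3.** *There are disjoint sets $Y_j\subseteq\ell_j$ of points with $x\in\{2,\dots,2k+2\}$ that have the following property. Put*
$$\mathcal B_j=\{\delta_{j,0},\dots,\delta_{j,m-1}\}\cup\{\delta_p:p\in Y_j\}.$$
*Then $\mathcal B_1\cup\dots\cup\mathcal B_j$ is a basis of $G_j^\perp$, and in this basis $\phi_j$ has a nonzero coefficient at $\delta_{j,m-1}$.*

*Proof.* View $U=G_{j-1}/G_j$ as a space of polynomials of degree at most $k$ on $\ell_j$. The polynomials $\Lambda_j\,(x-x(p_j))^i$ with $i<m$ lie in $G_{j-1}$. They show that $\delta_{j,0},\dots,\delta_{j,m-1}$ are independent on $U$.

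Some $g\in G_{j-1}$ is killed by these functionals but not by $\phi_j$. For $j=1$ take $g=(x-1)^m$. For $j\ge2$ take
$$g=\alpha\,\Lambda_{j-1}\,(x-x(p_j))^m,$$
where $\alpha$ is affine, vanishes on $\ell_{j-1}$, and is nonzero at $p_j$. By (5.1), $\phi_j(g)=\partial_{\xi_j}g(p_{j-1})\ne0$. Hence both
$$U'=\ker(\delta_{j,0},\dots,\delta_{j,m-1})\quad\text{and}\quad U''=\ker(\delta_{j,0},\dots,\delta_{j,m-2},\phi_j)$$
have codimension $m$ in $U$.

If these spaces are nonzero, pick a nonzero element of each. At one of the $2k+1$ allowed points, neither element vanishes. Put that point into $Y_j$, pass to the subspaces that vanish there, and repeat.

At the end $\mathcal B_j$ is a basis of $U^*$, and it remains one when $\delta_{j,m-1}$ is replaced by $\phi_j$. The points of $Y_j$ lie on no earlier line, since $G_{j-1}$ vanishes on those lines. The lemma follows by induction on $j$. ∎

### 5.3 The system

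Apply Lemma 5.2 with $R=6k$ to the following data:

* the points $p_1,\dots,p_N$, with multiplicity $2m$ and arcs $\gamma_j$;
* the point $p_0$ and the points of all the $Y_j$, with multiplicity $2$ and arcs parallel to the $x$-axis.

All coordinates are integers of absolute value at most $m+2k+2\le R$. The sum in the lemma is at most $4m+2(2k+1)\le R$, and $8n^2R=144n^4m$. This defines $F$, $I$ and $A$. All zeros are real, so the real radical of $I$ is $\sqrt I$.

For $q\in A$ let $q^{(j)}\in\mathbb R[z]/(z^{2m})$ be its component at $p_j$. Let $\operatorname{ord}_jq$ be the order of this component, the order of $0$ being $2m$. By nondegeneracy, $\tau$ has the form $a\mapsto[z^{2m-1}](u_ja)$ on this factor, for a unit $u_j$. Let $\mathcal N_e$ be the image of $(\sqrt I)_{\le e}$ in $A$.

**Lemma 5.4.** *The space $\mathcal N_d$ has a basis consisting of an element $q_{0,1}$ and elements $q_{j,i}$ with $1\le j\le N$ and $1\le i<m$, such that for $1\le l\le N$:*

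*(a) modulo $z^m$, the product $u_lq_{j,i}^{(l)}$ equals $z^i$ if $l=j$, and $0$ otherwise;*

*(b) $q_{j,i}^{(l)}=0$ for $l>j$, except that $\operatorname{ord}_{j+1}q_{j,1}=m$ for $0\le j<N$.*

*Proof.* To a nilpotent $q\in A$ attach the functional $g\mapsto\tau(qg)$. A simple zero contributes nothing to it. A double zero $p$ contributes an arbitrary multiple of $\delta_p$. The point $p_j$ contributes
$$\sum_{i=1}^{2m-1}\big([z^i]\,u_jq^{(j)}\big)\,\delta_{j,2m-1-i}.$$
By Lemma 5.1, $q\in\mathcal N_d$ exactly when this functional vanishes on $S_k$. So $\mathcal N_d$ is the space of linear relations in $S_k^*$ among the $\delta_p$ at the double zeros and the $\delta_{j,i}$ with $i\le2m-2$.

By Lemma 5.3, $\bigcup\mathcal B_j$ is a basis of the span of these functionals. The remaining ones are $\delta_{p_0}$ and the $\delta_{j,2m-1-i}$ with $1\le i<m$. Expanding them in this basis gives a basis $q_{0,1}$, $q_{j,i}$ of the relations.

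The basis functionals at $p_l$ correspond to the powers $z^m,\dots,z^{2m-1}$, which gives (a). The functional expanded in $q_{j,i}$ lies in $G_j^\perp$, unless $i=1$ and $j<N$. In that case it is $\phi_{j+1}\in G_{j+1}^\perp$. It then has a nonzero coefficient at $\delta_{j+1,m-1}$, which corresponds to $z^m$. This gives (b). ∎

### 5.4 Proof of Theorem 3.2, parts 1 and 2

At order $d'$ we have $L=I_{\le2d'}$ by Lemma 5.1. For $s\ge1$ the space $K_s$ contains $I_{\le d'}$, so it is determined by its image $\mathcal K_s$ in $A$. Evaluation at any zero is feasible, so $\mathcal K_s\subseteq\mathcal N_{d'}$. Put
$$e_j(s)=\min\{\operatorname{ord}_jq:\ q\in\mathcal K_s\},\qquad\text{so that }e_j(0)=2m .$$

Let $d'\ge d$. Nilpotent elements are supported on the multiple zeros. So by Lemma 5.2(c), the image of $K_sS_{d'}$ is the ideal generated by $\mathcal K_s$. Lowest-order terms in a sum of squares cannot cancel, and a nilpotent element has square zero at every simple or double zero. Therefore
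$$\mathcal K_{s+1}=\{q\in\mathcal N_{d'}:\ 2\operatorname{ord}_jq\ge e_j(s)\ \text{ for all }j\}. \tag{5.2}$$

**Order $d$.** By Lemma 5.4(a), $\mathcal K_{s+1}$ is spanned by $q_{0,1}$ and the $q_{j,i}$ with $2i\ge e_j(s)$. We claim that
$$e_j(s)=\min\big\{2m,\ \max\{1,\,2^{jr+1-s}\}\big\}. \tag{5.3}$$
This holds for $s=0$. Assume it for $s$.

If $e_j(s)\le m$, then $e_j(s+1)=\lceil e_j(s)/2\rceil$, attained by one of the $q_{j,i}$.

If $e_j(s)=2m$, then $e_l(s)=2m$ for all $l\ge j$. So no $q_{l,i}$ with $l\ge j$ lies in $\mathcal K_{s+1}$. By Lemma 5.4(b), $e_j(s+1)$ is $m$ if $q_{j-1,1}\in\mathcal K_{s+1}$, and $2m$ otherwise. The first case occurs exactly when $s\ge(j-1)r$.

This proves (5.3). Now $e_j(Nr)\le2$ for all $j$, with equality for $j=N$. Hence $\mathcal K_{Nr}\ne\mathcal K_{Nr+1}=\mathcal N_d$, and $\mathrm{sd}=Nr+1$.

**Orders $d'>d$.** The element $(x-x(p_j))\,q_{j,m-1}$ now lies in $\mathcal N_{d'}$. It has order $m$ at $p_j$ and order at least $m$ at the other points $p_1,\dots,p_N$. So $e_j(1)=m$ for every $j$. By (5.2) and Lemma 5.4(a), all these orders are then halved simultaneously. The chain reaches $\mathcal N_{d'}$ exactly at step $r+1$.

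**Orders $d'<d$.** An element $q\in\mathcal K_1$ is nilpotent and has order at least $m$ at $p_1,\dots,p_N$. So both $q$ and $(x-1)q$ lie in $\mathcal N_d$ and are multiples of $q_{0,1}$. If $q\ne0$, their orders at $p_1$ are $m$ and $m+1$. But a multiple of $q_{0,1}$ has order $m$ or $2m$ there. Hence $q=0$, so $K_1=K_2=I_{\le d'}$ and $\mathrm{sd}=1$. ∎

## 6 The error bound

We now prove part 3 of Theorem 3.2. Fix a small $\eta>0$. For $0<t\le\eta$ define
$$t_N=t,\qquad t_{j-1}=t_j^m/\eta .$$
Then $t_1\le\dots\le t_N$, and $t_1$ is a constant multiple of $t^{m^{N-1}}$. Define a functional on $A$ by
$$\lambda_t=\sum_{p\ne p_1,\dots,p_N}\delta_p+\sum_{j=1}^N\sum_{i=0}^{2m-1}\frac{t_j^i}{i+1}\,\delta_{j,i},$$
where $p$ runs over the zeros of $F$. These functionals are bounded. After division by the number of zeros, they satisfy the linear constraints of $\mathrm{RR}(F,d)$ exactly.

For $q\in S_d$ write $a_{j,i}=\delta_{j,i}(q)$ and $|q|_j^2=\sum_{i<2m}a_{j,i}^2$. Put
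$$W(q)=\sum_pq(p)^2+\sum_{j=1}^N\sum_{i=1}^{m-1}a_{j,i}^2t_j^{2i},$$
the first sum running over all zeros. The point $p_j$ contributes
$$\sum_{i+i'<2m}\frac{a_{j,i}\,a_{j,i'}\,t_j^{i+i'}}{i+i'+1}$$
to $\lambda_t(q^2)$. The terms with $i,i'<m$ form the quadratic form of the positive definite Hilbert matrix. Every other term has exactly one index below $m$. By Young's inequality there are $c,C>0$, independent of $t$ and $\eta$, with
$$\lambda_t(q^2)\ge c\,W(q)-C\sum_jt_j^{2m}|q|_j^2 . \tag{6.1}$$

Let $j\ge2$. Suppose that $q$ vanishes at all zeros, that $a_{j-1,1}=0$, and that $a_{l,i}=0$ for $l\ge j$ and $i<m$. By Lemma 5.4(a), the expansion of $q$ involves neither $q_{j-1,1}$ nor any $q_{l,i}$ with $l\ge j$. So $q^{(j)}=0$ by Lemma 5.4(b). By linear algebra,
$$|q|_j^2\le C'\Big(\sum_pq(p)^2+a_{j-1,1}^2+\sum_{l\ge j}\sum_{i=1}^{m-1}a_{l,i}^2\Big)\qquad\text{for all }q\in S_d .$$
We have $t_j^{2m}=\eta^2t_{j-1}^2$, and $t_j^{2m}\le\eta^2t_l^{2i}$ for $l\ge j$ and $0\le i<m$. Hence $t_j^{2m}|q|_j^2\le C'\eta^2W(q)$.

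For small $\eta$, the terms with $j\ge2$ in (6.1) are therefore absorbed by $cW(q)$. This leaves $\lambda_t(q^2)\ge-Ct_1^{2m}|q|_1^2$. So the backward error is $O(t^{2m^N})$, and $2m^N=2^{\mathrm{sd}}$.

Every feasible $\lambda$ vanishes at $q_{N,1}$, because $q_{N,1}\in\mathcal K_{Nr+1}$. But Lemma 5.4(a) gives $\lambda_t(q_{N,1})=c't+O(t^2)$ with $c'\ne0$. So the forward error is at least a constant multiple of $t$. Letting $t\to0$ proves part 3. ∎

## 7 Examples

**Example 7.1 (One variable).** Let $F=\{x^d\}$ with $d\ge2$. For $s\ge1$, the space $K_s$ consists of the multiples of $x^{\lceil d/2^s\rceil}$ in $S_d$. So $\mathrm{RR}(F,d)$ has singularity degree $\lceil\log_2d\rceil$. Evaluation at $t$ has backward error $O(t^d)$ and forward error at least $t$, so the Hölder exponent is at most $1/d$. By Theorem 3.1, no feasible linear constraints on a semidefinite Hankel matrix of size $d+1$ can force more than $O(\log d)$ reductions.

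**Example 7.2 (The geometric cubic of [14]).** Let $v=x+y$, $F=\{1+v+v^2+v^3\}$ and $d=3$. With $u=x_0+v$ we have $L=u(x_0^2+v^2)S_3$.

If $\sum q_i^2\in L$, then each $q_i$ equals $u$ times a quadric that vanishes at the real point $x_0=v=0$. Conversely, $(ux_0a)^2+(uva)^2\in L$ for $a\in S_1$. So $K_1=u(x_0S_1+vS_1)$, which has dimension 5.

Since $u^2S_4\subseteq K_1S_3$, we get $K_2=uS_2$, and the chain stops there. The singularity degree is 2 and the maximum rank is $10-6=4$, as computed in [14]. The second step comes from the real point at infinity on the two complex lines.

**Example 7.3 (One order too early).** Take $F$ from Theorem 3.2 with $m\ge4$, prolonged to degree $d-1$. The maximum rank kernel is $I_{\le d-1}$, which is ideal-like in the sense of [14].

However, the $k+m$ functionals $\delta_{p_0}$, $\delta_p$ for $p\in Y_1$, and $\delta_{1,i}$ for $i\le2m-3$ depend only on the restriction to $\ell_1$. So they are dependent on $S_{k+1}$, and Lemma 5.1 gives $\mathcal N_{d-1}\ne0$. The kernel is thus strictly smaller than the truncated real radical.

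Hence [14, Theorem 3.1] needs a further hypothesis: an ideal-like kernel does not supply the flat extension used in its proof. None of our arguments relies on that theorem.

## 8 Conclusion

In a fixed number of variables, the moment structure alone lowers the worst-case number of facial reductions from the matrix size $\Theta(d^n)$ to $\Theta(d^{n-1}\log d)$. Real radical problems attain this order, even for square systems with no nonreal zeros and no zeros at infinity. Their singularity degree is not monotone in the relaxation order, and it can be large at a single order only.

The constants in our two bounds depend on $n$ and are far apart. We have not determined the worst case when $n$ and $d$ grow together, and we have not treated the dual sum-of-squares problems.

## Bibliography

1. G. Blekherman, Nonnegative polynomials and sums of squares, *J. Amer. Math. Soc.* 25 (2012).
2. J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981).
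3. R. Curto and L. Fialkow, Solution of the truncated complex moment problem for flat data, *Mem. Amer. Math. Soc.* 119 (1996).
4. D. Drusvyatskiy, G. Pataki and H. Wolkowicz, Coordinate shadows of semidefinite and Euclidean distance matrices, *SIAM J. Optim.* 25 (2015).
5. D. Eisenbud, M. Green and J. Harris, Cayley–Bacharach theorems and conjectures, *Bull. Amer. Math. Soc.* 33 (1996).
6. V. Gasharov, Extremal properties of Hilbert functions, *Illinois J. Math.* 41 (1997).
7. A. Hirschowitz, La méthode d'Horace pour l'interpolation à plusieurs variables, *Manuscripta Math.* 50 (1985).
8. H. Hu, On the singularity degree of Shor relaxations for 0–1 programs, arXiv:2607.12476.
9. H. Hu, Sharp singularity-degree bounds for equality-generated SDP-RLT relaxations of binary programs, arXiv:2608.29945.
10. J. B. Lasserre, M. Laurent and P. Rostalski, Semidefinite characterization and computation of zero-dimensional real radical ideals, *Found. Comput. Math.* 8 (2008).
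11. B. F. Lourenço, M. Muramatsu and T. Tsuchiya, Facial reduction and partial polyhedrality, *SIAM J. Optim.* 28 (2018).
12. S. Sremac, H. J. Woerdeman and H. Wolkowicz, Error bounds and singularity degree in semidefinite programming, *SIAM J. Optim.* 31 (2021).
13. J. F. Sturm, Error bounds for linear matrix inequalities, *SIAM J. Optim.* 10 (2000).
14. F. Wang, G. Reid and H. Wolkowicz, Computing the generators of the truncated real radical ideal by moment matrices and SDP facial reduction, arXiv:1606.00491.

## Appendix. Proofs of Lemmas 2.1, 4.1 and 5.2

### A.1 Proof of Lemma 2.1

The identity $(q+q')^2+(q-q')^2=2q^2+2q'^2$ shows that $\Phi(K)$ is a subspace. It contains $K$, and it is the sum of its blocks because $q^2$ is the sum of the squares of the blocks of $q$.

The faces of the cone are the sets $F_K=\{X\succeq0:K\subseteq\ker X\}$. The matrices $Z=\mathcal A^*y$ with $b^Ty=0$ are those orthogonal to every point of the affine space. These are the Gram matrices of the elements of $L$.

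Such a $Z$ lies in $F_K^*$ exactly when
$$Z=\sum_iq_iq_i^T+\sum_l(u_lv_l^T+v_lu_l^T),\qquad u_l\in K,$$
with each term in a single block. In that case $F_K\cap Z^\perp=F_{K+\operatorname{span}(q_i)}$.

Sums of such matrices are of the same kind. So $F_{\Phi(K)}$ is the smallest face reachable from $F_K$ in one step. Since $\Phi$ is monotone, no facial reduction sequence reaches the minimal face sooner than $(F_{K_s})$ does. A face containing the feasible set is the minimal one exactly when no further reduction is possible [2]. ∎

### A.2 Proof of Lemma 4.1

(a) Write $H$ as a quotient of a free module and pass to the initial submodule. The standard monomials $x^\alpha e_l$ form a basis of $H$ that is closed under division. Give the pair $(x^\alpha e_l,\ x^\alpha e_l/x_i)$ the weight $\alpha_i$. Each standard monomial of degree $k+1$ carries total weight $k+1$. Each one of degree $k$ receives at most $k+n+1$. This gives (a).

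(b) Let $S$ act on functionals by $(w\psi)(v)=\psi(wv)$. Suppose no suitable $w$ exists. Then every $w\in S_1$ kills some nonzero $\psi\in H_k^*$. On the other hand, a nonzero functional on $H_i$ with $i\ge1$ is killed only by a proper subspace of $S_1$.

So we can successively choose $w_0,\psi_0,\dots,w_k,\psi_k$, with $0\ne\psi_i\in H_k^*$, such that
$$w_i\psi_i=0,\qquad w_iw_{i-1}\cdots w_{l+1}\psi_l\ne0\quad(l<i).$$
The product $w_{l+1}\cdots w_k$ kills $\psi_i$ for $i>l$, but does not kill $\psi_l$. Hence $\psi_0,\dots,\psi_k$ are independent, contradicting $\dim H_k\le k$. ∎

### A.3 Proof of Lemma 5.2

For $a\in x(\Gamma)$ put $c_a=\max_{x(p)=a}c_p$. Let $\omega=\prod_a(x-a)$ and $\Omega=\prod_a(x-a)^{c_a}$, so that $\deg\Omega\le R$.

*Interpolation.* Consider distinct real points over $x(\Gamma)$ whose $y$-coordinates take at most $e$ values. Through each point take an arc parametrized by $z=x-a$, truncated at length at most $c_a$. We claim that polynomials of degree at most $R+(n-1)e$ map onto the product $O$ of the truncated local algebras.

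By Lagrange interpolation, the products $u(x)v(y)$ with $\deg v\le(n-1)e$ span $O/\omega O$. Since $\omega$ is nilpotent in $O$, they span $O$. We may reduce $u$ modulo $\Omega$, which proves the claim. In particular, (c) will follow from (b).

*The polynomials $f_2,\dots,f_n$.* Put $e=4nR$. Let $P$ be monic of degree $e$, with distinct real roots that include $-R,\dots,R$. Along $\gamma_p$, the function $P(y_i)$ is divisible by $z$, and $\omega$ is $z$ times a unit. By interpolation there are $h_i$ of degree at most $R+(n-1)(2R+1)$ such that
$$f_{i+1}=P(y_i)+\omega h_i\qquad(1\le i<n)$$
vanishes modulo $z^{c_p}$ along every $\gamma_p$. Since $\deg(\omega h_i)<e$, the leading form of $f_{i+1}$ is $y_i^e$.

Let $\mathcal C$ be the curve $f_2=\dots=f_n=0$. Its fibre over each $a\in x(\Gamma)$ is a grid of $e^{n-1}$ real points, at which the Jacobian in $y$ is nonsingular. Through each such point $p$ passes a real analytic branch $\varphi_p(z)$ of $\mathcal C$, with $z=x-a$. For $p\in\Gamma$, uniqueness in the implicit function theorem gives $\varphi_p\equiv\gamma_p$ modulo $z^{c_p}$.

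*The polynomial $f_1$.* Put $e_1=d+k+2-(n-1)(e-1)$. The hypotheses give
$$R+(n-1)e<e_1<d\qquad\text{and}\qquad e<d .$$
Let $f^0=\Omega(x)\theta(x)$ be monic of degree $e_1$, where $\theta$ has distinct real roots close to, but outside, $x(\Gamma)$. Over each root of $\theta$, the system $f^0,f_2,\dots,f_n$ has $e^{n-1}$ nondegenerate real zeros.

It remains to split the unwanted multiplicities. Put $c_p=1$ at the grid points $p\notin\Gamma$ over $x(\Gamma)$. For each grid point $p$ over $a$, let
$$w_{p,\epsilon}(z)=z^{c_p}\prod_{i=1}^{c_a-c_p}(z-i\epsilon).$$
Send a polynomial $g$ to the list of remainders of the analytic functions $g\circ\varphi_p$ modulo $w_{p,\epsilon}$. This linear map depends continuously on $\epsilon$. At $\epsilon=0$ it kills $f^0$, and by interpolation it is surjective on polynomials of degree less than $e_1$. So there are $g_\epsilon\to0$, of degree less than $e_1$, such that $f_1=f^0-g_\epsilon$ has all remainders zero.

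The leading form of $f_1$ is $x^{e_1}$. Hence Lemma 5.1 applies, and $\sum(\deg f_i-1)=d+k+1$.

For small $\epsilon>0$ the nondegenerate real zeros persist. Together with the roots of the $w_{p,\epsilon}$, they account for multiplicity at least $e_1e^{n-1}$, which is the Bézout number. So there are no other zeros, and all multiplicities are exactly as prescribed. This proves (a) and (b). ∎
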